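# Finite Termination of a Barrier Method for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elfoutayeni and Khaladi solve the linear complementarity problem $LCP(M,q)$ by full Newton steps on the function $z^T(Mz+q)$, with logarithmic barriers on both $z$ and $Mz+q$. We ask whether this iteration can land exactly on the solution when only its barrier parameters are chosen freely.

It can, if the solution is strictly complementary and isolated. From every point of an explicit interior neighbourhood, some decreasing sequence of at most $2n-1$ positive parameters leads through interior points to the solution itself. From almost every point, the least number of steps within this neighbourhood is $n$ or $n+1$. For monotone $M$, rational data of length $L$, and a nearly central start with initial parameter at most $2^{O(L)}$, such a solution is reached in $O(\sqrt n\,L)$ Newton steps without rounding. The final parameters depend on the problem and come from an existence argument.

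For positive definite $M$, a solution that is not strictly complementary cannot be hit from a nearby point, and the usual primal-dual Newton step never hits the solution.

**Keywords:** Linear Complementarity Problem, Logarithmic Barrier, Full Newton Step, Finite Termination, Strict Complementarity

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $LCP(M,q)$ asks for a vector $z$ with

$$z\ge 0,\qquad w:=Mz+q\ge 0,\qquad z^Tw=0 .$$

For symmetric positive definite $M$, Elfoutayeni and Khaladi [4] minimize $f(z)=z^Tw$ by a barrier method. On the set $S=\{z: z>0,\ w>0\}$ they use the function

$$f_\mu(z)=z^Tw-\mu\sum_i\log z_i-\mu\sum_i\log w_i$$

and take one full Newton step for each value of the parameter:

$$z^{(k+1)}=z^{(k)}-\big[\nabla^2f_{\mu_k}(z^{(k)})\big]^{-1}\nabla f_{\mu_k}(z^{(k)}).\tag{1}$$

Their abstract speaks of convergence to the exact solution, and their numerical table ends on that solution to the printed accuracy. Their analysis gives only a gap below a tolerance. This suggests a question.

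*Are there positive parameters for which (1) stays in $S$ for finitely many steps and then lands exactly on the solution?*

One would expect not. Each step aims at an interior point, one number is chosen per step, and $n$ slacks must vanish together. We prove that the answer is nevertheless yes near every isolated, strictly complementary solution (Theorem 8). The reformulation used in [4] matters here. The primal-dual step of [7] and the one-sided barrier step, recently analysed in [8], follow the same central path but do not have this property (Proposition 1).

Earlier local results on barrier methods concern rates of convergence. M. H. Wright [14] explained why a full step may become infeasible after a large reduction of $\mu$. Wright and Jarre [16] and S. J. Wright [15] showed how a linear objective and suitable step lengths lead to fast, even superlinear, convergence. Nesterov and Tunçel [10] proved superlinear convergence of a dual predictor-corrector scheme. The interior point methods known to us that terminate exactly use a rounding or projection procedure [6, 7, 17], or a different direction [13]. Those methods are efficient algorithms. Our result instead describes what the unmodified step (1) can do, and we do not claim that its last parameters are cheaper to find than a rounding step.

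Two ingredients have precedents. Near the solution, (1) is approximately a scaled Newton–Schulz iteration [11] in each coordinate. We choose parameters that merge two coordinate values at each step. The same device gives finite termination of scaled Newton iterations for the matrix sign function and the polar decomposition; see Barraud [1] and [5, Chapters 5 and 8]. We also extend the step to the boundary, as Megiddo and Shub [9] did in linear programming.

In those matrix iterations, merged values remain equal. In (1) the coordinates interact and merged values separate again. Our main argument shows that each failed landing increases the dimension of the set of errors that the parameters can correct.

We write $e$ for the vector of ones and $I$ for the identity matrix. Products, quotients and inequalities of vectors are componentwise, and $Z,W,X,Y$ are the diagonal matrices of $z,w,x,y$. The Euclidean norm is $\|\cdot\|$. The maximum norm and its operator norm are $\|\cdot\|_\infty$. A superscript $+$ marks the value after one step. The matrix $M$ need not be symmetric. It is *monotone* if $d^TMd\ge0$ for all $d$, and *positive definite* if $d^TMd>0$ for all $d\neq0$.

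A *run* of length $k$ consists of $k$ steps (1) with positive parameters, nonsingular Hessians and $z^{(0)},\dots,z^{(k-1)}\in S$. It is a run *in $U$* if these $k$ points lie in $U$. It is *decreasing* if $\mu_0>\dots>\mu_{k-1}$, and *exact* if $z^{(k)}$ is the solution $z^*$ under consideration. We put $w^*=Mz^*+q$.

Section 2 identifies the obstructions to exact landing and rewrites the step in coordinates adapted to $z^*$. Section 3 proves finite convergence and the iteration bounds. Section 4 gives examples.

## 2. Equivalent reformulation of the Newton step

The Hessian of $f_\mu$ is $H=M+M^T+\mu(Z^{-2}+M^TW^{-2}M)$. The step (1) is therefore equivalent to

$$w^++M^Tz^+=\lambda_2+M^T\lambda_1,\qquad \lambda_1=\mu\,\frac{2w-w^+}{w^2},\qquad \lambda_2=\mu\,\frac{2z-z^+}{z^2},\tag{2}$$

where $\lambda_1,\lambda_2$ are the multipliers of [4]. We begin with the cases in which landing is impossible.

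**Proposition 1.** *Let $M$ be positive definite and let $z^*$ solve $LCP(M,q)$.*

*(a) If $z_i^*=w_i^*=0$ for some $i$, then $z^*$ has a neighbourhood from which no step (1), with any $\mu>0$, leads to $z^*$.*

*(b) No primal-dual step $z^+=z+\alpha d$, where $(W+ZM)d=\mu e-zw$, $\mu\ge0$ and $0<\alpha\le1$, leads from a point of $S$ to $z^*$.*

*(c) The one-sided barrier step, defined by $w^+=\mu(2z-z^+)/z^2$ with $\mu>0$, leads to $z^*$ only if $z_i=z_i^*/2$ whenever $z_i^*>0$.*

For symmetric $M$, the step in (c) is Newton's step for $\frac12z^TMz+q^Tz-\mu\sum_i\log z_i$.

**Proof.** (a) Suppose that $z\in S$, $z\ge z^*/2$, $w\ge w^*/2$ and $z^+=z^*$. Put $a=\lambda_1-z^*$ and $b=\lambda_2-w^*$, so that $b=-M^Ta$ by (2). There are three kinds of indices:

- if $z_i^*>0$, then $0\le b_i\le\mu/z_i^*$;
- if $w_i^*>0$, then $0\le a_i\le\mu/w_i^*$;
- if $z_i^*=w_i^*=0$, then $a_i=2\mu/w_i>0$ and $b_i=2\mu/z_i>0$.

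Hence $a^TMa=-a^Tb\le c\mu(\|a\|+\|b\|)$, which gives $\|a\|\le c'\mu$. The positive constants $c,c'$ depend only on $M$ and $q$. For an index of the third kind we obtain $w_i\ge2/c'$. This fails near $z^*$.

(b) If $z^+=z^*$, then $(z_i-z_i^*)(w_i-w_i^*)=-\alpha\mu-(1-\alpha)z_iw_i\le0$ for every $i$. Summing gives $(z-z^*)^TM(z-z^*)\le0$, although $z\ne z^*$.

(c) If $z_i^*>0$, then $0=w_i^*=\mu(2z_i-z_i^*)/z_i^2$. ■

From now on $M$ is any real matrix, and $z^*$ is a *regular* solution. This means that $z^*+w^*>0$ and that $M_{JJ}$ is nonsingular, where $J=\{i:z_i^*>0\}$ may be empty. The solutions near a strictly complementary $z^*$ are the nearby points that satisfy $w_J=0$ and vanish off $J$. Thus regular means strictly complementary and isolated. For positive definite $M$ it simply means strictly complementary.

Define

$$(x_i,y_i)=\begin{cases}(z_i^*w_i,\ z_i/z_i^*),& i\in J,\\ (w_i^*z_i,\ w_i/w_i^*),& i\notin J.\end{cases}$$

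The map $z\mapsto x$ is an affine bijection that sends $z^*$ to $0$. Moreover $y=e+Bx$ for a fixed matrix $B$, and $x_iy_i=z_iw_i$. Fix a number $\beta>0$ and put

$$\beta\ge\max(\|B\|_\infty,\|B^T\|_\infty),\qquad r=\frac1{200\beta},\qquad U=\{z:\ 0<x\le re\}.$$

Then $U\subset S$, and $U$ contains all points of $S$ near $z^*$. We identify each point with its coordinate vector $x$.

Newton's method is invariant under affine changes of variables, and $f_\mu=x^Ty-\mu\sum_i\log(x_iy_i)$. So (1) becomes

$$x_i^+=x_i\varphi_i,\qquad \varphi_i=2-\frac{\sigma_ix_i}{\mu},\qquad \sigma=e+(B+B^T)x^+-\mu B^T\frac{2y-y^+}{y^2}.\tag{3}$$

These equations still make sense when some $x_i$ vanish. Whenever $\sigma_i>0$, maximizing the parabola $t\mapsto t(2-\sigma_it/\mu)$ gives

$$x_i^+\le\mu/\sigma_i.\tag{4}$$

**Lemma 2.** *Let $\Omega=\{(x,\mu):\ 0\le x\le re,\ x\le3\mu e,\ 0<\mu\le3r\}$. On a neighbourhood of $\Omega$, the system (3) has a unique solution $x^+$, which is a smooth function of $(x,\mu)$. On $\Omega$,*

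$$\|\sigma-e\|_\infty\le0.1,\qquad \frac{\partial\varphi_i}{\partial\mu}>0\ \text{ whenever }x_i>0,$$

*and the Hessian of $f_\mu$ is nonsingular if $x>0$.*

**Proof.** Put $g=B^T[(2y-e)/y^2]$ and $C=B+B^T+\mu B^TY^{-2}B$. Then

$$\sigma=e-\mu g+Cx^+.\tag{5}$$

For $0\le x\le re$ and $\mu\le3r$ we have $\|y-e\|_\infty\le0.005$, $\|g\|_\infty\le\beta$ and $\|C\|_\infty\le3\beta$. Substituting $x^+=2x-X^2\sigma/\mu$ into (5) gives

$$(I+CX^2/\mu)\,\sigma=e-\mu g+2Cx.\tag{6}$$

On $\Omega$ we have $\|CX^2/\mu\|_\infty\le9\beta r=0.045$. This proves unique solvability and smoothness. It also proves that the Hessian $C+\mu X^{-2}$ in the coordinates $x$ is nonsingular when $x>0$. Furthermore

$$\|\sigma-e\|_\infty\le\frac{(3+6+9)\beta r}{0.955}<0.1 .$$

Let $\dot\sigma=\mu\,\partial\sigma/\partial\mu$. Differentiating (6) gives

$$(I+CX^2/\mu)\,\dot\sigma=(B+B^T)X^2\sigma/\mu-\mu g+2\mu B^TY^{-2}Bx .$$

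The right side has maximum norm at most $10\beta r$, so $\|\dot\sigma\|_\infty<0.1$. Therefore $\mu\,\partial\varphi_i/\partial\mu=(\sigma_i-\dot\sigma_i)x_i/\mu$ is positive when $x_i>0$. ■

Replacing $(x,x^+,\mu)$ by $(hx,hx^+,h\nu)$ in (3) has the same effect as replacing $B$ by $hB$ and $\mu$ by $\nu$. Denote this rescaled step by $x^+=P^h_\nu(x)$. By (6), it is smooth in $(h,x,\nu)$ near every point with $h=0$ and $\nu>0$. In particular, as $h\to0$,

$$P_\nu^h(x)\longrightarrow P_\nu(x):=2x-x^2/\nu\tag{7}$$

in $C^1$ on compact subsets of $\mathbb R^n\times(0,\infty)$.

## 3. Finite convergence

We need five lemmas. The first will give the lower bound. The second reaches $z^*$ along the boundary, and the third reaches it through the interior for the limit map $P_\nu$. The last two transfer this to the true step.

**Lemma 3.** *For every $\mu>0$ and $x^+\in[0,r]^n$, only finitely many $x\in[0,r]^n$ satisfy (3).*

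**Proof.** Put $c=(e+(B+B^T)x^+)/\mu$ and $\gamma(x)=B^T[(2y-y^+)/y^2]$. Then (3) reads

$$c_ix_i^2-2x_i+x_i^+=x_i^2\gamma_i(x),\qquad i=1,\dots,n.$$

For complex $x$ with $\|x\|_\infty\le6r$, the function $\gamma$ is holomorphic and $\|\gamma\|_\infty\le2\beta$. So the right side has modulus at most $72\beta r^2<r$.

Let $R_i=2r$ if $|c_i|\le1/(2r)$, and $R_i=6r$ otherwise. When $|x_i|=R_i$, the left side has modulus at least $4r-2r-r=r$ in the first case, and at least $18r-12r-r=5r$ in the second. Thus no solution lies on the boundary of the polydisc $\{x:|x_i|<R_i\text{ for all }i\}$. The solutions inside form a compact analytic subset of an open set in $\mathbb C^n$, and every such set is finite [3]. ■

**Lemma 4.** *Let $x^{(0)}\in U$. There are $p\le n$ and parameters $0.55\|x^{(0)}\|_\infty\ge\bar\mu_0>\dots>\bar\mu_{p-1}>0$ for which (3) leads from $x^{(0)}$ to $0$ through points of $[0,r)^n$. Let $\Phi(\mu_0,\dots,\mu_{p-1})$ be the end point for parameters near $\bar\mu$. Then $\Phi$ is smooth, and:*

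*(a) the range of $D\Phi(\bar\mu)$ has dimension $p$ and contains a positive vector;*

*(b) for parameters near $\bar\mu$ with $\Phi>0$, all the points produced lie in $U$.*

**Proof.** Let $x\in[0,r]^n$ and $m=\|x\|_\infty>0$. For $0.45m\le\mu\le0.55m$ we have $(x,\mu)\in\Omega$. By Lemma 2, $\min_i\varphi_i$ is nonpositive at the left end of this interval and nonnegative at the right end. Choose $\mu$ at which it is zero.

Then $x^+\ge0$. Since $\varphi_i=2$ whenever $x_i=0$, the vector $x^+$ has strictly more zeros than $x$. By (4), $\|x^+\|_\infty\le\mu/0.9<m$, so the next parameter is at most $0.55\mu/0.9<\mu$. Repeating this from $x^{(0)}$, we reach $0$ after $p\le n$ steps.

Let $K_k\neq\emptyset$ be the set of coordinates that become zero at the step with parameter $\bar\mu_k$. For nearby parameters,

$$\Phi_i=x_i^{(0)}\prod_{l=0}^{p-1}\varphi_i(x^{(l)},\mu_l).$$

If $i\in K_k$, the factor with $l=k$ vanishes at $\bar\mu$ and all other factors are positive there. Near $\bar\mu$, the inequality $\Phi>0$ therefore forces every factor to be positive. The upper bounds in the definition of $U$ hold by continuity. This proves (b).

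For $i\in K_k$, the derivative $\partial\Phi_i/\partial\mu_l$ at $\bar\mu$ is zero for $l>k$, and it is positive for $l=k$ by Lemma 2. This triangular form shows that $D\Phi(\bar\mu)$ is injective. Choosing the components of its argument successively large enough gives a positive image. ■

For $a\in\mathbb R^n$, group the indices into classes on which $a$ is constant. Let $s(a)$ be the number of classes. Let $E(a)$ be the space of vectors that are constant on each class, so that $\dim E(a)=s(a)$.

**Lemma 5.** *Let $a>0$, $s=s(a)$ and $\Psi(x,\nu)=P_{\nu_{s-1}}\circ\dots\circ P_{\nu_0}(x)$. There are $\bar\nu_0>\dots>\bar\nu_{s-1}>0$ for which the successive images $a^{(0)}=a,\ a^{(1)},\dots,a^{(s)}$ satisfy*

$$0<a^{(k)}\le2\bar\nu_ke\quad(k<s),\qquad a^{(s)}=0.$$

*At $(a,\bar\nu)$, the derivative $D_\nu\Psi$ has range $E(a)$, and $\Delta=D_x\Psi$ is nonsingular with $\Delta E(a)=E(a)$.*

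**Proof.** Number the classes by decreasing value. The scalar map $t\mapsto2t-t^2/\nu$ is symmetric about $\nu$, increasing on $(0,\nu)$ and positive on $(0,2\nu)$, with maximum $\nu$.

For $k\le s-2$, let $\bar\nu_k$ be the mean of the two largest distinct values of $a^{(k)}$. The step merges these two values and keeps the other values positive, below them and in order. By induction, classes $1,\dots,k+1$ share the largest value of $a^{(k)}$. In particular $a^{(s-1)}$ is constant. Let $\bar\nu_{s-1}$ be half its value, which gives $a^{(s)}=0$. The parameters decrease because $\bar\nu_{k+1}<\|a^{(k+1)}\|_\infty\le\bar\nu_k$.

No entry of $a^{(k)}$ equals $\bar\nu_k$. So the derivative of each step with respect to $x$ is a nonsingular diagonal matrix, with equal entries wherever $a^{(k)}$ has equal entries. This proves the claims about $\Delta$.

The column $\partial\Psi/\partial\nu_k$ is $(a^{(k)})^2/\bar\nu_k^2$ multiplied by the derivatives of the later steps, so it lies in $E(a)$. For $k\le s-2$, those derivatives are constant on the union of classes $1,\dots,k+2$. The column therefore takes one value on classes $1,\dots,k+1$ and a different value on class $k+2$. The last column is $4e$. These $s$ columns are linearly independent. ■

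**Lemma 6.** *Suppose that an affine subspace with direction space $V$ contains positive vectors, and let $a$ minimize $s(a)$ among them. Then $\dim(V\cap E(a))\le1$.*

**Proof.** Otherwise $V\cap E(a)$ contains a vector $d\ne0$ that vanishes on the class with the smallest value. Changing its sign if necessary, we may assume that $d$ has a negative entry. Along $a+td$ there is then a first $t>0$ at which two classes meet. The smallest value has not changed up to that time. So $a+td$ is positive and has fewer classes, a contradiction. ■

**Lemma 7.** *Let $V\subset\mathbb R^n$ be a linear subspace. Let $G_j\to G$ in $C^1$ on a neighbourhood of $0$ in $V$, with values in $\mathbb R^n$. Assume that $G(0)=0$ and that $DG(0)$ is the inclusion of $V$. After passing to a subsequence, there are $\theta_j\to0$ in $V$ such that one of the following holds:*

*(a) $G_j(\theta_j)=0$ for all $j$;*

*(b) there are positive numbers $t_j\to0$ and a unit vector $b\perp V$ such that $G_j(\theta_j+t_j\xi)/t_j\to b+\xi$ in $C^1$ on bounded subsets of $V$.*

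**Proof.** Let $\Pi$ be the orthogonal projection onto $V$. For large $j$, the map $\theta\mapsto\theta-\Pi G_j(\theta)$ is a contraction, with constant $1/2$, of a fixed small closed ball into itself. Its fixed point satisfies $\Pi G_j(\theta_j)=0$ and $\|\theta_j\|\le2\|G_j(0)\|\to0$.

Put $t_j=\|G_j(\theta_j)\|$, which tends to zero. If $t_j=0$ infinitely often, we have (a). Otherwise a subsequence of $G_j(\theta_j)/t_j$ converges to a unit vector $b\perp V$. The derivative of the map in (b) is $DG_j(\theta_j+t_j\xi)$, which converges to $DG(0)$ uniformly on bounded sets. ■

We can now prove the main result.

**Theorem 8.** *Let $M$ be a real square matrix and let $z^*$ be a regular solution of $LCP(M,q)$.*

*(i) From every point of $U$ there is a decreasing exact run in $U$ of length at most $2n-1$, with $\mu_0<0.6\|x^{(0)}\|_\infty$.*

*(ii) For starting points outside a semialgebraic subset of $U$ of dimension at most $n-1$, there is such a run of length at most $n+1$. For the same points, no exact run in $U$, decreasing or not, has length less than $n$.*

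*(iii) The proportion, by volume, of points $x^{(0)}\in(0,h]^n$ that admit a decreasing exact run in $U$ of length $n$ tends to $1$ as $h\to0$.*

**Proof.** (i) Fix $x^{(0)}\in U$ and take $p,\bar\mu,\Phi$ from Lemma 4. If $p=1$, that lemma already gives an exact run. So let $p\ge2$. We will find an exact run of length at most

$$2n+1-p.\tag{8}$$

Let $a>0$ and let $V$ be a linear subspace. Call $(a,V)$ *accessible in $k$ steps* if there are a ball $O$ about $0$ in $V$, positive numbers $h_j\to0$, and, for each $j$ and $\xi\in O$, a decreasing run of length $k$ from $x^{(0)}$, such that:

- all points of the run, including the last, lie in $U$, and $\mu_0<0.6\|x^{(0)}\|_\infty$;
- the end point is $h_jF_j(\xi)$, where $F_j(\xi)\to a+\xi$ in $C^1(O)$;
- the last parameter divided by $h_j$ tends to infinity, uniformly on $O$.

*The first accessible pair.* Let $V_0$ be the range of $D\Phi(\bar\mu)$, and let $R:V_0\to\mathbb R^p$ be the inverse of this derivative. Choose a positive $a_0\in V_0$ with $s(a_0)$ minimal. For any positive $h_j\to0$, use the parameters $\bar\mu+h_jR(a_0+\xi)$. The end points divided by $h_j$ converge to $a_0+\xi$ in $C^1$. By Lemma 4(b), the pair $(a_0,V_0)$ is accessible in $p$ steps. Also $\dim V_0=p$, and Lemma 6 gives $\dim(V_0\cap E(a_0))\le1$.

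*An attempt to land.* Suppose that $(a,V)$ is accessible in $k$ steps and that $\dim(V\cap E(a))\le1$. Put $s=s(a)$ and take $\bar\nu,\Psi,\Delta$ from Lemma 5. Append $s$ steps with parameters $h_j\nu_0,\dots,h_j\nu_{s-1}$.

By (7) and Lemma 5, these are decreasing runs in $U$ when $(\xi,\nu)$ is near $(0,\bar\nu)$ and $j$ is large. Their end points, divided by $h_j$, converge in $C^1$ to $\Psi(a+\xi,\nu)$. This limit vanishes at $(0,\bar\nu)$, where its derivative has range

$$V'=\Delta V+E(a)=\Delta\,(V+E(a)).$$

Consequently

$$e\in V',\qquad \dim V'\ge\dim V+s-1.\tag{9}$$

Let $R'$ be a linear right inverse of this derivative on $V'$, and substitute $(\xi,\nu)=(0,\bar\nu)+R'\theta$. The rescaled end points become maps $G_j(\theta)$ that satisfy the assumptions of Lemma 7 on $V'$.

In case (a) of that lemma, we have an exact run of length $k+s$.

In case (b), the affine space $b+V'$ contains positive vectors, since $e\in V'$. It contains no multiple of $e$, since $b\notin V'$. Choose a positive vector $a'=b+\xi'$ in it with $s(a')$ minimal. Then

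$$s(a')\ge2,\qquad \dim(V'\cap E(a'))\le1,$$

the second inequality by Lemma 6. Now use the runs given by $\theta=\theta_j+t_j(\xi'+\xi)$, with the new scale $h_j'=h_jt_j$. Their end points divided by $h'_j$ converge to $a'+\xi$ in $C^1$, so they lie in $U$ for small $\xi$ and large $j$. Their last parameter is asymptotic to $h_j\bar\nu_{s-1}$, and $h_j/h_j'\to\infty$. Thus $(a',V')$ is accessible in $k+s$ steps, and we can make another attempt.

*Counting the steps.* Let $(a_i,V_i)$ be the successive pairs. Put $s_i=s(a_i)$ and $d_0=p$, and let $d_{i+1}$ be the dimension of the space $V'$ in attempt $i$. By (9),

$$d_i+s_i-1\le d_{i+1}\le n.$$

For $i\ge1$ we have $s_i\ge2$, so $d_{i+1}>d_i$ and $s_i\le2(d_{i+1}-d_i)$. Since the dimensions cannot increase forever, some attempt ends in case (a). The total length is

$$p+s_0+\sum_{i\ge1}s_i\le(d_1+1)+2(n-d_1)\le2n+1-p .$$

This proves (8), and (i) follows because $p\ge2$.

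(ii) For $1\le k<n$, consider all tuples $(x^{(0)},\dots,x^{(k)},\mu_0,\dots,\mu_{k-1})$ that satisfy (3), with points in $[0,r]^n$, positive parameters and $x^{(k)}=0$. They form a semialgebraic set. By Lemma 3, applied backwards from $x^{(k)}$, its projection to the $k$ parameters has finite fibres.

A semialgebraic map does not increase dimension, and it preserves dimension when its fibres are finite [2]. Hence the starting points of these tuples form a semialgebraic set of dimension at most $k$. Remove these sets for all $k<n$. From a remaining point, no exact run in $U$ is shorter than $n$. The number $p$ of Lemma 4 also equals $n$ there. So (8) gives length at most $n+1$ when $n\ge2$, and one step suffices when $n=1$.

(iii) Let $a\in(0,1]^n$ have distinct entries. Lemma 5 gives $\Psi(a,\bar\nu)=0$ with $D_\nu\Psi$ invertible. By the implicit function theorem, for every small $h>0$ there is $\nu$ near $\bar\nu$ with

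$$P^h_{\nu_{n-1}}\circ\dots\circ P^h_{\nu_0}(a)=0.$$

The parameters $h\nu$ give the required run from $ha$. Almost every $a$ has distinct entries, so dominated convergence completes the proof. ■

To reach $U$ we use short steps. The starting condition is that of [4]: the Newton displacement $d$ at $(z^{(0)},\mu_0)$ satisfies

$$\|Z^{-1}d\|<\tfrac12,\qquad\|W^{-1}Md\|<\tfrac12 .\tag{10}$$

The next statement is the standard argument of Roos and Vial [12]; compare [4, Theorem 7]. We include the proof for completeness.

**Proposition 9.** *Let $M$ be monotone and let $z^*$ be a solution. Suppose that $z^{(0)}\in S$ and $\mu_0>0$ satisfy (10). Put $\mu_{k+1}=\mu_k/(1+\kappa)$ with $\kappa=1/(16\sqrt n)$. Then all iterates (1) lie in $S$, and $f(z^{(k+1)})\le2n\mu_k$.*

**Proof.** Write $\zeta=(z,w)$, $Ad=(d,Md)$ and $u=Ad/\zeta$. If $A^T\lambda=\nabla f(z)$, then

$$\mu\|u\|^2\le d^THd=\mu\,u^T(e-\zeta\lambda/\mu),\qquad\text{so}\qquad\|u\|\le\|e-\zeta\lambda/\mu\|.$$

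Suppose that (10) holds at the current step. Then $\zeta^+=\zeta(e+u)>0$. By (2), the vector $\lambda=(\lambda_2,\lambda_1)$ is positive, with $A^T\lambda=\nabla f(z^+)$ and $\zeta^+\lambda=\mu(e-u^2)$. Hence at the next step

$$\|u^+\|\le\kappa\sqrt{2n}+(1+\kappa)\|u^2\|\le\frac{\sqrt2}{16}+\frac{17}{16}\cdot\frac{\sqrt2}{4}<\frac12 ,$$

and (10) persists. Finally, convexity gives $f(z^+)\le\lambda^T(\zeta^+-\zeta^*)\le\lambda^T\zeta^+\le2n\mu$. ■

**Corollary 10.** *Let $M$ be monotone, let $z^*$ be a regular solution, and let $z^{(0)}\in S$ and $\mu_0>0$ satisfy (10). There is a decreasing exact run from $z^{(0)}$, with first parameter $\mu_0$, of length at most*

$$K+2n+1,\qquad K=\Big\lceil17\sqrt n\,\max\big(0,\log(2n\mu_0/r)\big)\Big\rceil .$$

*If $M$ and $q$ are rational with encoding length $L$, and $\mu_0\le2^{O(L)}$, the length can be taken to be $O(\sqrt n\,L)$.*

**Proof.** For $z\in S$ we have $x>0$ and

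$$e^Tx=w^Tz^*+z^Tw^*=f(z)-(z-z^*)^TM(z-z^*)\le f(z).$$

Use the parameters of Proposition 9. Since $\log(1+\kappa)\ge1/(17\sqrt n)$, we have $2n\mu_K\le r$. Thus $z^{(K+1)}$ and $z^{(K+2)}$ lie in $U$.

For the step between these two points, (5) gives $\|\sigma-e\|_\infty\le4\beta r<0.1$. By (4), $\|x^{(K+2)}\|_\infty\le\mu_{K+1}/0.9$. The run of Theorem 8(i) from $z^{(K+2)}$ therefore begins with a parameter smaller than $\mu_{K+1}$. Appending it gives the stated length.

For rational data, Cramer's rule bounds the entries of $B$ by $2^{O(L)}$. So we may take $1/r\le2^{O(L)}$, and $n\le L$. ■

Theorem 8 gives no formula for its parameters. If any prescribed accuracy is enough, each parameter can instead be found from one scalar equation at the current point, without knowing $z^*$ or $J$.

**Algorithm:**

**(Initialization)** Take $z\in S$, a tolerance $\epsilon>0$, and $\eta=\min\big(\min_iz_iw_i,\ \epsilon/(n2^{n+1})\big)$.

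**(Step)** While $z^Tw>\epsilon$, put $v=\max_iz_iw_i$. Choose $\mu\in[0.4v,2v]$ for which (1) gives $z^+\in S$ and $\min_iz_i^+w_i^+=\eta$. Replace $z$ by $z^+$.

**Proposition 11.** *If $z^*$ is regular and the algorithm starts in $U$, then such a $\mu$ always exists, and the algorithm stops after at most $n$ steps, whatever $\epsilon$ is.*

**Proof.** Suppose that $z\in U$ and $zw\ge\eta e$. Since $v/\|x\|_\infty\in[0.995,1.005]$, Lemma 2 applies to all $\mu\in[0.4v,2v]$. This interval contains the parameter $\bar\mu$ at which $\min_i\varphi_i=0$. For larger $\mu$ in the interval we have $0<x^+\le2x$ and $\|y^+-e\|_\infty\le0.01$. For smaller $\mu$, the point $z^+$ is outside $S$. At $\mu=2v$ all $\varphi_i$ exceed $1.4$, so all products increase. The intermediate value theorem gives the required $\mu$.

Mark an index $i$ with $z_i^+w_i^+=\eta$. Then $x_i^+\le\eta/0.99$ and $\varphi_i\le1.005/0.99<1.02$. By (3) and (4),

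$$\|x^+\|_\infty\le\frac{\mu}{0.9}\le\frac{1.1\,x_i}{0.9\,(2-\varphi_i)} .$$

If $\varphi_i>1/2$, this gives $\|x^+\|_\infty<3\eta$, and the algorithm stops. Otherwise $\|x^+\|_\infty<x_i$, so $z^+\in U$.

Within $n$ steps, either an index is marked twice or every index is marked. A coordinate at most doubles at each step. In both cases we therefore reach $\|x\|_\infty\le2^n\eta$, and then $z^Tw\le\epsilon$. ■

## 4. Numerical examples

**Example 12.** Take $M=I$ and $q=(1,-1)^T$, so that $z^*=(0,1)^T$. The following run is exact in rational arithmetic, as substitution in (1) confirms.

| $k$ | $z_1^{(k)}$ | $z_2^{(k)}$ | $\mu_k$ |
|---|---|---|---|
| 0 | $1$ | $3$ | $472/137$ |
| 1 | $43/32$ | $75/32$ | $241875/522368$ |
| 2 | $0$ | $1$ | |

The starting point satisfies (10). The first step makes the slacks $z_1$ and $w_2$ equal, and the second sends both to zero.

**Example 13.** The positive definite $4\times4$ problem of [4, Example 11] has

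$$z^*=\tfrac1{93}(0,4,0,2)^T,\qquad w^*=\tfrac1{93}(77,0,233,0)^T .$$

This solution is regular. Seven steps therefore suffice from every point of $U$. From almost every point, the shortest exact run in $U$ has four or five steps.

**Example 14.** For $n=2$ the bound $n+1=2n-1=3$ is attained on an open set. Let $M=\operatorname{diag}(1,\delta)$ with $0\le\delta\le1$, and $q=e$. Then $z^*=0$, $x=z$ and $B=M$. By (3), a coordinate with value $t$ and diagonal entry $b$ is sent to zero exactly when

$$1/\mu=\ell_b(t):=\frac2t+\frac{b(1+2bt)}{(1+bt)^2}.$$

An exact run of length one requires $\ell_1(x_1)=\ell_\delta(x_2)$. One of length two requires $\ell_1(x_1^+)=\ell_\delta(x_2^+)$.

Put $\alpha=1/\mu$, $A=\ell_1(x_1)$ and

$$\tau=\frac{2x_1^2(1+x_1)^2}{(1+2x_1)^3}\,(A-\alpha).$$

A direct calculation gives $\tau<1$ and $1+2x_1^+=1/(1-\tau)$. Hence $x_1^+>0$ exactly when $\alpha<A$, and in that case

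$$\tau\,\ell_1(x_1^+)=4(1-\tau)\Big(1+\frac{\tau}{(2-\tau)^2}\Big).$$

The right side decreases for small $\tau$, and $\tau=O(x_1)$ on $0\le\alpha<A$. So for small $x_1$, the function $(A-\alpha)\ell_1(x_1^+)$ takes its minimum $c$ at $\alpha=0$. There $x_1^+=2x_1+x_1^2-2x_1^3+O(x_1^4)$, which gives

$$c=A\Big(\frac A2+\frac54x_1+O(x_1^2)\Big)>\frac{A^2}2 .$$

Choose $A'>A$ with $A'^2/2<c$, and put $x_2=2/A'$. For $\delta=0$ we have $\ell_\delta(x_2)>A$ and

$$(A-\alpha)\,\ell_\delta(x_2^+)=\frac{A'^2(A-\alpha)}{2(A'-\alpha)}<c\qquad(0\le\alpha\le A).$$

By compactness, both strict inequalities persist for small $\delta>0$ and nearby starting points. For such a symmetric positive definite $M$, a nonempty open subset of $U$ admits no exact run of length one or two.

**Conclusion:**

Near an isolated, strictly complementary solution, the Newton iteration of [4] can be made to terminate exactly by the choice of its barrier parameters alone. At most $2n-1$ steps are needed from every point of $U$, and the shortest exact run in $U$ has $n$ or $n+1$ steps from almost every point. For positive definite matrices, strict complementarity is necessary for landing from nearby. We have not determined the worst case between $n$ and $2n-1$ when $n\ge3$, and we have not treated solutions that are not isolated.

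## References

[1] **A. Y. Barraud**: *Investigations autour de la fonction signe d'une matrice. Application à l'équation de Riccati*, RAIRO Automatique 13 (1979), 335–368.

[2] **J. Bochnak, M. Coste and M.-F. Roy**: *Real Algebraic Geometry*, Springer, 1998.

[3] **E. M. Chirka**: *Complex Analytic Sets*, Kluwer, 1989.

[4] **Y. Elfoutayeni and M. Khaladi**: *A new interior point method for linear complementarity problem*, Applied Mathematical Sciences 4 (2010), no. 66, 3289–3306.

[5] **N. J. Higham**: *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[6] **T. Illés, J. Peng, C. Roos and T. Terlaky**: *A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems*, SIAM J. Optim. 11 (2000), 320–340.

[7] **M. Kojima, S. Mizuno and A. Yoshise**: *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming 44 (1989), 1–26.

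[8] **H. Ma, L. A. Végh and A. Vladu**: *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[9] **N. Megiddo and M. Shub**: *Boundary behavior of interior point algorithms in linear programming*, Math. Oper. Res. 14 (1989), 97–146.

[10] **Yu. Nesterov and L. Tunçel**: *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, arXiv:1412.1857, 2014.

[11] **V. Pan and R. Schreiber**: *An improved Newton iteration for the generalized inverse of a matrix, with applications*, SIAM J. Sci. Stat. Comput. 12 (1991), 1109–1130.

[12] **C. Roos and J.-Ph. Vial**: *A polynomial method of approximate centers for linear programming*, Math. Programming 54 (1992), 295–305.

[13] **S. A. Vavasis and Y. Ye**: *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming 74 (1996), 79–120.

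[14] **M. H. Wright**: *Why a pure primal Newton barrier step may be infeasible*, SIAM J. Optim. 5 (1995), 1–12.

[15] **S. J. Wright**: *On the convergence of the Newton/log-barrier method*, Math. Programming 90 (2001), 71–100.

[16] **S. J. Wright and F. Jarre**: *The role of linear objective functions in barrier methods*, Math. Programming 84 (1999), 357–373.

[17] **Y. Ye**: *On the finite convergence of interior-point algorithms for linear programming*, Math. Programming 57 (1992), 325–335.
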